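# Rich Observation Reinforcement Learning with Factored States and Shared Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

In a Factored Block MDP, each latent factor emits its own part of the observation using its own independent noise. We ask what happens when factors share noise, as the objects in an image share illumination. The shared noise is redrawn at every step, is independent of the state, and does not affect the dynamics. We show that it can nevertheless make learning intractable. If the agent knows which part of the observation decodes each of the $d$ factors, polynomially many episodes suffice. If it knows this only up to *two* candidates per factor, $2^{\Omega(\sqrt d)}$ episodes can be necessary, even under the margin, reachability and atom dependency assumptions that make independent noise tractable. This jump requires stochastic transitions. For deterministic transitions, we give an algorithm whose sample complexity is polynomial in the number of candidates, and we prove matching lower bounds.

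## 1 INTRODUCTION

Consider a robot that watches a furnished room through a camera. The room has exponentially many configurations, but each object moves in response to only a few others and occupies its own pixels. The Factored Block MDP of Misra et al. (2021) models this situation. A state has $d$ binary *factors*, each with at most $\kappa$ parents. An observation has $m$ *atoms*, each emitted by one factor. Their algorithm `FactoRL` discovers which factor emits which atom and learns the latent model, with sample complexity polynomial in $d^\kappa$ and $\ln m$.

The model also requires different factors to emit independently. Cameras rarely satisfy this requirement: a flickering lamp changes every object at once, and a shadow may fall on two neighbors. Such noise defeats the independence test that `FactoRL` uses to group atoms. One might expect that a better test would repair the problem, since the noise has no memory and each object's pixels still depend on no other object's state. We therefore ask: *do Factored Block MDPs remain learnable when the factors share emission noise?*

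**Contributions.** We show that the answer is no, and we identify conditions that restore learnability. Call a set of atoms from which a factor can be decoded its *window*. The table gives the dependence of the sample complexity on $d$, for fixed $\kappa$ and $r$. Theorem 1 uses $\kappa=9$.

| Prior knowledge | Deterministic transitions | Stochastic transitions |
|---|---|---|
| The window of each factor | polynomial (Theorem 3) | polynomial (Theorem 2) |
| Two candidate windows per factor | polynomial (Theorem 3) | $2^{\Omega(\sqrt d)}$ (Theorem 1) |
| Windows have at most $r$ atoms | $\tilde\Theta(d^{\kappa r})$ (Theorems 3, 4) | open |
| No restriction on windows | $2^{\Theta(d)}$ (Theorems 3, 4) | $2^{\Omega(d)}$ (Theorem 4) |

The main result is the second row. In its hard instances the agent can decode every candidate window perfectly. It only lacks the knowledge of which decoded bits are factors and which are decoys manufactured from shared noise. Section 3 explains this construction, Section 4 presents the algorithm for deterministic transitions, and Section 5 states the guarantees. Related work is discussed in Appendix A.

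## 2 THE SHARED NOISE SETTING

**Notations:** We write $[n]=\{1,\dots,n\}$, $x[\omega]$ for the entries of $x$ indexed by $\omega$, and $\binom{n}{\le k}=\sum_{j\le k}\binom nj$.

The latent state $s_h\in\{0,1\}^d$ starts at a fixed value and evolves up to step $H$ under actions from a finite set $\mathcal A$:

$$T(s'\mid s,a)=\prod_{i=1}^dT_i(s'[i]\mid s[pt(i)],a),\qquad |pt(i)|\le\kappa,\quad \kappa\ge1.$$

The transitions and parents are unknown. They and the emissions may depend on $h$, which we omit from the notation.

**Definition 1.** *A **Factored Block MDP with shared noise** has observations $x\in\mathscr X^m$ and a partition of $[m]$ into blocks $ch(1),\dots,ch(d)$. At each step an unobserved variable $\xi\sim\nu$ is drawn independently of the state and the past, and*

$$q(x\mid s)=\mathbb E_{\xi\sim\nu}\prod_{i=1}^d q_i\big(x[ch(i)]\mid s[i],\xi\big).$$

*Each factor has a window $\omega_i\subseteq ch(i)$ and a decoder $\phi_i^\star$ such that $\phi_i^\star(x[\omega_i])=s[i]$ almost surely.*

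We say that factor $i$ *owns* the atoms in $ch(i)$. Taking $\xi$ constant and $\omega_i=ch(i)$ recovers the model of Misra et al. (2021). Shared noise preserves the following property:

$$\text{the law of }x[\omega]\text{ given }s\text{ depends only on factors whose blocks meet }\omega.\tag{1}$$

**Technical Assumptions.** The following conditions come from Misra et al. (2021). All our hard instances satisfy all three.

**Assumption 1** (Margin). *Suppose factor $i$ can take both values at step $h+1$. Draw $(s_h[pt(i)],a_h)$ uniformly from the reachable parent values and the actions. Its conditional laws given $s_{h+1}[i]=0$ and given $s_{h+1}[i]=1$ are at total variation distance at least $\sigma$.*

**Assumption 2** (Atom Dependency). *Under every state distribution, the joint law of two atoms in the same block is at total variation distance at least $\beta_{\min}$ from the product of its marginals.*

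**Assumption 3** (Reachability). *For all $h$, $|K|\le2\kappa$ and $Z\in\{0,1\}^K$, the probability $\sup_\pi\mathbb P_\pi(s_h[K]=Z)$ is either zero or at least $\eta$.*

**Model Class.** The agent receives a finite class $\Phi$ of binary decoders, each with a designated window. The class contains every $\phi_i^\star$ with its window $\omega_i$. We let $W$ be the number of distinct windows in $\Phi$.

**Task Definition.** An episode ends with an observed reward $R(s_H)\in[0,1]$, where $R$ is an unknown function of at most $\kappa$ factors. The agent must return a policy whose expected reward is within $\epsilon\in(0,1]$ of optimal. Policies may be randomized and history dependent. We count episodes and place no limit on computation.

## 3 HIDING FACTORS WITH SHARED NOISE

**Registers and Decoys.** Fix a 5-cycle $\gamma$ in the symmetric group $S_5$. A *register encoding a bit $b$* is a string of elements of $S_5$, uniformly random subject to having product $\gamma^b$. A factor can emit a register encoding its own value.

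With shared noise, the factors can also emit a register jointly. Each contributes atoms that depend only on its own value and on noise, yet the register encodes a chosen function of the *entire* state (Appendix B). We call this a *decoy*. Given the encoded bit, a decoy and a genuine register have the same law.

Decoys alone do not imply hardness. If there are polynomially many registers, the agent can test every proposed local relation among them, and for deterministic transitions such tests suffice. Stochastic factored transitions also assert that all factors are *jointly* independent given the previous state and action. Local tests cannot verify this.

**A Failure That Is Only Global.** Let $\alpha,\beta\in\mathbb F_2^n$ consist of independent fair coins. The product $(\sum_i\alpha_i)(\sum_j\beta_j)$ is zero with probability $3/4$. If the coins are rigged to have equal sums, this probability falls to $1/2$, although any $2n-1$ of them remain independent.

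In our environment the agent first guesses an $n$-bit password. After a correct guess, it is rewarded when this product is zero. After an incorrect guess, the product is masked by further coins. Each possible password corresponds to a different choice of which registers hold the true coins.

We arrange that, after an incorrect guess $u$, the choice corresponding to $u$ shows rigged coins. Each of the other $2^n-1$ choices shows fair coins and explains the episode perfectly. An episode therefore eliminates only one password. The main difficulty is to fit all these explanations into $O(n^2)$ registers, which Lemma 3 does using flows on a grid.

## 4 SpanRL: LEARNING WITH DETERMINISTIC TRANSITIONS

With deterministic transitions, an action sequence $v$ determines the states $s_h(v)$. We add a dummy final action so that $v\in\mathcal A^H$. `SpanRL` maintains a set $U=\{v^{(1)},v^{(2)},\dots\}$ of sequences, with a batch of episodes for each.

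**Admissible Patterns.** Fix a step $h$.

- A decoder *separates* two sequences if it is constant on each of their batches, with different values.
- Let $g_{h,\omega}(v)=1$ if some decoder with window $\omega$ separates $v$ from $v^{(1)}$, and let $g_{h,\omega}(v)=0$ otherwise.
- A decoder is *stable* if it is constant on each batch. Its values then form a *pattern* in $\{0,1\}^U$.
- A window is *active* if it has a stable decoder with a nonconstant pattern. It is *minimal* if it is active and strictly contains no active window.

A pattern is *admissible* if it is constant, or if for some minimal $\omega$ it equals, up to complementation, both $g_{h,\omega}$ and the pattern of a stable decoder with window $\omega$. A deterministic factored model $\hat s$, with $d$ factors and at most $\kappa$ parents each, is admissible if every pattern $v\mapsto\hat s_h(v)[i]$ is admissible at step $h$.

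---

**Algorithm 1** `SpanRL`$(\Phi,d,\kappa,\delta)$. The $j^{th}$ batch has $\lceil\log_2(4H|\Phi|j^2/\delta)\rceil$ episodes.

1. Put an arbitrary sequence $v^{(1)}$ in $U$ and collect its batch.
2. **While** there are an admissible model $\hat s$, a sequence $u$, a step $h$ and a set $|I|\le\kappa$ with $\hat s_h(u)[I]\notin\{\hat s_h(v)[I]:v\in U\}$, add $u$ to $U$ and collect its batch.
3. **Return** the sequence in $U$ with the largest reward.

---

The algorithm never identifies the true windows. Its cost depends on how many blocks a window can straddle. Let $\rho\ge1$ be the least integer with the following property: whenever a window $\omega$ of $\Phi$ meets the blocks of $\rho+1$ distinct factors, one of these factors has $\omega_i\subsetneq\omega$.

If windows have at most $r$ atoms, then $\rho\le r$. If windows and blocks are intervals, such as spans of text, then $\rho\le2$, because an interval that meets three disjoint intervals strictly contains the middle one.

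## 5 THEORETICAL ANALYSIS AND DISCUSSION

We say that a family *requires $N$ episodes* if no algorithm using fewer returns a $1/8$-optimal policy with probability at least $1/2$ in every member. The algorithm may know the whole family.

**Theorem 1** (Main Theorem). *For every $n\ge2$ there is a family of Factored Block MDPs with shared noise that requires $2^{n-1}-2$ episodes and has the following properties.*

1. *It has $d\le200n^2$, $H=n^2+n+3$, $|\mathcal A|=2$, $\kappa=9$, $m=\mathrm{poly}(n)$ and $|\mathscr X|=240$.*
2. *Each factor has two known candidate windows, each with one known decoder, so $|\Phi|=2d$.*
3. *Assumptions 1–3 hold with $\sigma=2/3$, $\beta_{\min}=1/2$ and $\eta=2^{-18}$.*
4. *The shared noise consists of one global bit and of independent variables that each affect only two factors.*

**Theorem 2** (Known Windows). *Suppose each $\omega_i$ is known and Assumptions 1 and 3 hold. Then an $\epsilon$-optimal policy can be found with probability at least $1-\delta$ using*

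$$\tilde O\!\left(\frac{|\mathcal A|(2d+1)^{2\kappa}d^4H^5}{\sigma^4\eta^7\epsilon^2}\ln\frac{2|\Phi|}{\delta}\right)\text{ episodes.}$$

**Theorem 3** (Deterministic Transitions). *Suppose the transitions are deterministic, and let*

$$N=H|\mathcal A|\min\left\{\binom{d}{\le\kappa\rho},\binom{W}{\le\kappa}\right\}.$$

*With probability at least $1-\delta$, `SpanRL` returns an optimal policy after at most $N\lceil\log_2(4H|\Phi|N^2/\delta)\rceil$ episodes.*

**Theorem 4** (Tightness). *The following families exist, with deterministic transitions, two actions, $\sigma=\eta=1$ and $\beta_{\min}=1/2$.*

*(a) For $\kappa,r\ge1$ and $n\ge2$ a power of two, a family that requires $n^{\kappa r}/2-2$ episodes, with windows of at most $r$ atoms, $d=\kappa(rn+1)$, $H=\kappa r\log_2n+1$ and $W=|\Phi|=\kappa(rn+n^r)$.*

*(b) For $n\ge2$, a family that requires $2^{n-1}-2$ episodes, with $\kappa=1$, $d=H=n+1$, $m=\mathrm{poly}(n)$, $|\mathscr X|=240$ and $\ln|\Phi|=O(n)$.*

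**Discussion.** Proofs appear in Appendices B–F. Theorem 1 does not rely on a complicated function class: every decoder multiplies a run of consecutive atoms. The regression targets that `FactoRL` assumes to be realizable are also simple here. They are functions of two atoms, or of an action and at most ten decoded bits.

For fixed $\kappa$ and $r$, the bound in Theorem 4(a) is both $\Omega(d^{\kappa r})$ and $\Omega(W^\kappa)$. Both terms of Theorem 3 are therefore tight on this family up to logarithms. With independent noise, the number of atoms enters the guarantee of `FactoRL` only logarithmically. With shared noise, the number of atoms needed to decode a factor enters the exponent.

**Comparison with Earlier Lower Bounds.** Amortila et al. (2024) show that many tractable latent dynamics become intractable under unrestricted decodable emissions. Our instances keep the emission structure of Misra et al. (2021), including disjoint blocks, separate decoders and property (1). The only part of that structure they drop is independence of the noise.

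**Conclusion.** Independent noise and known windows each make Factored Block MDPs learnable under the standard assumptions. Without either, a two-way ambiguity per factor can be exponentially expensive. We have not determined whether $\sqrt d$ is the right exponent in Theorem 1. Stochastic transitions with windows of constant size also remain open, as does shared noise with only a constant number of bits.

## APPENDIX ORGANIZATION

- Appendix A discusses related work.
- Appendix B constructs decoy registers.
- Appendix C proves Theorem 1.
- Appendix D proves Theorem 2.
- Appendix E proves Theorems 3 and 4.
- Appendix F contains two supporting results.

## A RELATED WORK

Factored Block MDPs (Misra et al., 2021) combine factored MDPs (Kearns & Koller, 1999) with Block MDPs (Du et al., 2019). A model with shared noise is still a Block MDP, but it has up to $2^d$ latent states. Our proof of Theorem 2 follows the layerwise plan of `FactoRL`, with an analysis that does not use independence of decoding errors. Its test for parent sets goes back to Strehl et al. (2007), and also appears in Rosenberg & Mansour (2021). The span argument in Theorem 3 is in the spirit of Wen & Van Roy (2013).

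Theorem 1 can also be read as a lower bound for feature selection. After decoding, the agent sees $2d$ bits, of which an unknown $d$ form a factored MDP. Existing positive results restrict the remaining features. Guo & Brunskill (2017) assume that the transition factorizes over all features, and Efroni et al. (2022) assume that irrelevant features evolve independently of relevant ones. Our decoys satisfy neither condition.

The register encoding is a private simultaneous messages protocol (Feige et al., 1994), obtained from the theorem of Barrington (1989) and the randomization of Kilian (1988). Hiding a global parity in edge variables is an idea of Tseitin (1968), also used by Cai et al. (1992). Our main technical contribution is the coupling in Lemma 3, which makes exponentially many factored models agree on polynomially many observed bits.

## B EMITTING DECOYS

A *sharing* of $g\in S_5$ is a uniformly random string in $S_5^L$ with ordered product $g$.

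**Lemma 1** (Kilian, 1988). *Fix $g_1,\dots,g_L\in S_5$. Let the masks $\xi_1,\dots,\xi_{L-1}$ be independent and uniform, and let $\xi_0=\xi_L=1$. Then $(\xi_{t-1}^{-1}g_t\xi_t)_{t\in[L]}$ is a sharing of $g_1\cdots g_L$.*

*Proof.* The product telescopes, and the masks are in bijection with the first $L-1$ entries. ∎

**Lemma 2** (Decoys). *Assign the $L$ atoms of a register to $k$ factors in cyclic order.*

*(i) Suppose each of $g_1,\dots,g_\ell$ is determined by shared noise and by the value and private noise of one of these factors. If $L\ge k\ell$, the factors can emit a sharing of $g_1\cdots g_\ell$.*

*(ii) Suppose $F$ has a circuit of fan-in two and depth $D$ whose inputs are values or private bits of these factors. If $L\ge k4^D$, they can emit a register encoding $F$.*

*Each new shared variable is used by at most two factors.*

*Proof.* For (i), place $g_j$ at the position of its factor in the $j^{th}$ round of the cyclic order, and place identities elsewhere. Apply Lemma 1 with the masks as shared noise. Each mask appears in two consecutive atoms. Part (ii) follows from (i) and Lemma 7. ∎

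We use independent masks for different registers. Given their products, the registers are then independent sharings, whoever owns their atoms.

In every hard instance we also append one common fair bit to all atoms. Two copies of a fair bit are at total variation distance $1/2$ from two independent fair bits, so Assumption 2 holds with $\beta_{\min}=1/2$. An atom consisting of a group element and this bit has 240 values.

## C THE LOWER BOUND FOR TWO CANDIDATE WINDOWS

### C.1 COUPLING EXPONENTIALLY MANY EXPLANATIONS

All arithmetic on bits is in $\mathbb F_2$. Consider the $n\times n$ grid graph, with vertices $v=(i,j)$. For edge values $f$, let $(\partial f)_v$ be the sum over the edges incident to $v$. Each edge has two endpoints, so $\sum_v(\partial f)_v=0$.

For $I\subseteq[n]$, let

$$D_I=\{(i,j):i\in I\text{ or }j\in I\},$$

and let $E_I$ be the set of edges with both endpoints in $D_I$. If $I\ne\emptyset$, the graph $(D_I,E_I)$ is connected. Indeed, put $i_0=\min I$. A vertex $v=(i,j)$ with $i\in I$ reaches $(i_0,i_0)$ along row $i$ and then column $i_0$. Any other vertex of $D_I$ reaches it along column $j$ and then row $i_0$. Let $P_v$ be the indicator vector of the edges on this path.

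A *coin vector* $y=(\alpha,\beta,f,b)$ has one bit for each row, column, edge and vertex, for a total of $3n^2$ bits. Define its output by

$$C_I(y)_v=\alpha_i\beta_j+(\partial f)_v+\mathbf 1\{v\in D_I\}\,b_v.\tag{2}$$

We derive coin vectors for all $I$ from one random object. Let

$$\theta=(\alpha^0,\beta^0,f^0,\alpha^1,\beta^1,f^1,b^1)$$

be uniform subject to $\sum_i\alpha_i^0=\sum_j\beta_j^0$, and put $c(\theta)_v=\alpha_i^0\beta_j^0+(\partial f^0)_v$. Define $y^I(\theta)=(\alpha,\beta,f,b)$ as follows, where the indicators select a superscript:

$$\alpha_i=\alpha_i^{\mathbf 1\{i\in I\}},\qquad\beta_j=\beta_j^{\mathbf 1\{j\in I\}},\qquad f_e=f_e^{\mathbf 1\{e\in E_I\}},$$

$$b_v=\begin{cases}c(\theta)_v+\alpha_i\beta_j+(\partial f)_v,&v\in D_I,\\ b_v^1,&v\notin D_I.\end{cases}$$

**Lemma 3** (Coupling).

*(i) For every $I$, we have $C_I(y^I(\theta))=c(\theta)$.*

*(ii) Coordinate $k$ of $y^I(\theta)$ depends on $I$ only through $I\cap N(k)$, for a fixed set $N(k)$ of size at most six.*

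*(iii) If $I\ne\emptyset$, then $y^I(\theta)$ is uniform.*

*(iv) There is a circuit of fan-in two and depth $O(\log n)$ that, given $I\ne\emptyset$, a coin vector $y$ and fair random bits, samples $\theta$ conditioned on $y^I(\theta)=y$.*

*Proof.* (i) On $D_I$, this is the definition of $b_v$. At any other vertex, the row bit, the column bit and all incident edges have superscript zero.

(ii) Row and column bits involve one index, and edge bits involve at most three. The bit $b_{(i,j)}$ involves only the indices $i-1,i,i+1,j-1,j,j+1$.

(iii) Fix $y$, and put $c=C_I(y)$ and $p=\sum_vc_v$. By construction and (i), $y^I(\theta)=y$ holds exactly when the entries copied from $\theta$ agree with $y$ and $c(\theta)=c$. We count such $\theta$.

The entries with superscript one that are not copied are free. The remaining unknowns are $\alpha^0[I]$, $\beta^0[I]$ and $f^0[E_I]$. Summing $c(\theta)=c$ over the vertices gives $(\sum\alpha_i^0)(\sum\beta_j^0)=p$. The two sums are equal, so both must equal $p$. Since $I\ne\emptyset$, this leaves $4^{|I|-1}$ choices of $\alpha^0[I]$ and $\beta^0[I]$.

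Fix one such choice. Let $\tilde f$ be any edge vector that agrees with $y$ outside $E_I$, and define the residual

$$\Delta_v=c_v+\alpha_i^0\beta_j^0+(\partial\tilde f)_v.$$

It vanishes outside $D_I$, and $\sum_v\Delta_v=p+p^2=0$. Hence $\partial\big(\sum_{v\in D_I}\Delta_vP_v\big)=\Delta$, and

$$f^0=\tilde f+\sum_{v\in D_I}\Delta_vP_v\tag{3}$$

solves $c(\theta)=c$ while changing only edges in $E_I$. The solutions thus form a coset of the space of edge vectors supported on $E_I$ that lie in the kernel of $\partial$. The total count does not depend on $y$, which proves uniformity.

(iv) Set the copied entries from $y$, and draw all other entries uniformly. Adjust $\alpha^0_{i_0}$ and $\beta^0_{i_0}$ so that both sums equal $p$, and then apply (3). The map (3) is affine in $\tilde f$ and fixes every solution, so it sends a uniform input to a uniform solution. By the count in (iii), the result has the required conditional law.

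Finding $i_0$, testing whether an edge lies on $P_v$, and evaluating the sums take a constant number of layers of AND, OR, NOT and XOR gates with polynomial fan-in. Replacing each gate by a binary tree gives depth $O(\log n)$. ∎

### C.2 THE HARD INSTANCES

We define $M_z$ for each password $z\in\{0,1\}^n$.

**Factors.** There are $n$ memory bits $u$, a flag $\tau$, an output $c_v$ for each vertex, and an accumulator. There is also a *slot* $(k,\lambda)$ for each coin coordinate $k$ and each $\lambda\in\{0,1\}^{N(k)}$. Thus

$$d\le n+2+n^2+64\cdot3n^2\le200n^2.$$

A slot is *live* if $\lambda=z[N(k)]$. The live slots form a coin vector $y$.

**Transitions.** All factors start at zero and keep their values except as follows.

1. The first $n$ actions are written into $u$.
2. The next action is written into $\tau$. If this action is 1, every slot simultaneously becomes an independent fair bit. This produces $s_{n+2}$.
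3. In the next transition, the outputs become $C_I(y)$ with $I=\{i:u_i\ne z_i\}$, and the memory and slots are reset to zero.
4. Over the last $n^2$ steps, the outputs are added to the accumulator one at a time.

The reward is 1 if $\tau=1$ and the accumulator is zero, and is 0 otherwise. By (2), each output has at most nine parents: $u_i$, $u_j$ and at most seven live slots.

**Emissions.** Each factor has a first and a second register, which are its two candidate windows. The decoder multiplies the group elements and compares the product with the identity. A live slot owns its first register, any other slot owns its second, and a factor that is not a slot owns both. An owned register encodes the value of its factor.

The remaining registers are decoys, with atoms assigned cyclically to all $d$ factors. They encode zero unless $h=n+2$, $\tau=1$ and $u\ne z$. In that case, sample $\theta$ given $y^I(\theta)=y$ by Lemma 3(iv), and fill the decoys as follows.

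- The second register of a live slot encodes a fresh fair bit.
- The first register of any other slot $(k,\lambda)$ encodes

$$y^{J}(\theta)_k,\qquad J=\{i\in N(k):u_i\ne\lambda_i\}.\tag{4}$$

Treat the random bits used here as private noise of factor 1. Every decoy bit has a circuit of depth $O(\log n)$ in these bits and the state. By Lemma 2, this is a valid emission with registers of a common polynomial length, and it has property 4 of Theorem 1.

### C.3 PROOF OF THEOREM 1

**Values.** If $\tau=0$, the reward is zero. If $\tau=1$ and $u=z$, then $\sum_vc_v=(\sum\alpha_i)(\sum\beta_j)$, so the expected reward is $3/4$.

If $\tau=1$ and $u\ne z$, then $c$ is uniform. Indeed, $\partial f$ is uniform over vectors of even weight because the grid is connected, and any $b_v$ with $v\in D_I$ randomizes the parity. The expected reward is then $1/2$. A policy's value is therefore at most $\frac12+\frac14\mathbb P(u=z)$, and a $1/8$-optimal policy plays $z$ with probability at least $1/2$.

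**Assumptions.** A nonconstant deterministic update has margin 1. The only random updates are those of the slots, which have no parents. Given a slot value of 1, the preceding action was 1. Given a value of 0, it was 1 with probability $1/3$. Thus $\sigma=2/3$.

For fixed actions, the state is deterministic before step $n+2$ and whenever $\tau=0$. At step $n+2$, any reachable assignment to at most 18 factors can be reached with probability at least $2^{-18}$. At later steps with $\tau=1$, every factor is an affine function of $c$, which is uniform when $u\ne z$. A consistent system of at most 18 affine equations then holds with probability at least $2^{-18}$. Assumption 2 was verified in Appendix B.

**Indistinguishability.** We define a reference environment $M_\emptyset$, which does not depend on $z$, by specifying the bits its registers encode. It records $u$ and $\tau$ as above. If $\tau=1$, it draws a fresh $\theta$ at step $n+2$. The first register of *every* slot encodes (4), and the second registers encode independent fair bits. At the next step the outputs become $c(\theta)$, and the memory and slots are reset. In all other cases the slot registers encode zero, as do the outputs when $\tau=0$. The accumulator and reward are computed as in $M_z$.

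Fix an action sequence with $u\ne z$. If $\tau=0$, the encoded bits in $M_z$ and $M_\emptyset$ are identical. Suppose $\tau=1$. In $M_z$, the vector $y$ is uniform and $\theta$ is drawn conditionally on $y^I(\theta)=y$. By Lemma 3(iii), $\theta$ has the same law as in $M_\emptyset$. Moreover:

- The first register of a live slot encodes $y_k=y^I(\theta)_k$. This equals (4) by Lemma 3(ii), since $J=I\cap N(k)$ for a live slot. The other first registers encode (4) by construction.
- The second registers encode either the values of slots that are not live or fresh bits. These are fair, mutually independent, and independent of $\theta$.
- The outputs become $C_I(y)=c(\theta)$, by Lemma 3(i).

The observations and reward therefore have the same joint law in $M_z$ and $M_\emptyset$. Lemma 8 completes the proof. ∎

## D LEARNING WITH KNOWN WINDOWS

**Lemma 4.** *If factor $i$ can take both values at step $h+1$, then two reachable pairs of parent values and actions have values of $T_i(1\mid\cdot)$ that differ by at least $\sigma\eta/2$.*

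*Proof.* Let $t=T_i(1\mid\cdot)$ have mean $p$ and range of length $\Lambda$ under the uniform distribution in Assumption 1. By Bayes' rule, the distance in that assumption is $\mathbb E|t-p|/(2p(1-p))$. Hence $\Lambda\ge2\sigma p(1-p)$.

Reachability gives $\max t\ge\eta$ and $\min t\le1-\eta$. So either $\Lambda\ge\eta/2$, or $p\in[\eta/2,1-\eta/2]$ and $p(1-p)\ge\eta/4$. Both cases give the claim. ∎

To prove Theorem 2, set

$$\varrho=\frac{\sigma\eta^2\epsilon}{100d^2H^2},\qquad\epsilon_0=\frac{\varrho\sigma\eta}{16},\qquad\epsilon_1=\frac{4dH\varrho}{\eta}.$$

Then $\epsilon_1\le\sigma\eta/4$ and $3dH\epsilon_1\le\eta\epsilon/8$.

**Induction Hypothesis.** After relabeling the values of factors, we maintain two statements at step $h$.

- **IH.1** Each learned decoder up to step $h$ errs with probability at most $\varrho$ in every reachable state.
- **IH.2** Each learned factor transition before step $h$ has error at most $3\epsilon_1$ at every reachable state and action.

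Constant decoders give the case $h=1$. By a stepwise coupling, IH.2 implies that the model predicts the trajectory law of every latent policy to within $\eta\epsilon/8$. By IH.1, running such a policy on decoded states involves a decoding error with probability at most $dH\varrho$.

**Collecting Data.** For each $|K|\le2\kappa$ and each $Z$, plan to reach $s_h[K]=Z$ in the model. Keep the pair if the planned probability is at least $\eta/2$. Exactly the reachable pairs are kept. For each of them, the planned policy run on decoded states reaches the decoded value $Z$ with probability at least $3\eta/4-dH\varrho\ge\eta/2$.

An *experiment* $e=(K,Z,a)$ runs this policy, accepts the episode if the decoded value is $Z$, plays $a$, and records $x_{h+1}$. Given acceptance, $s_h[K]\ne Z$ with probability at most $\epsilon_1/2$.

There are at most $E=H|\mathcal A|(2d+1)^{2\kappa}$ experiments in total. Put $n=\lceil\epsilon_0^{-2}\ln(4E(|\Phi|+1)/\delta)\rceil$, and run each experiment for $\lceil8n/\eta\rceil$ episodes. By Chernoff's and Hoeffding's inequalities, with probability at least $1-\delta$ every experiment has $n$ accepted samples, and every empirical mean $\hat\mu_e(\phi)$ is within $\epsilon_0$ of its expectation $\mu_e(\phi)$. The same holds for the mean reward at step $H$. We condition on this event.

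**Learning a Decoder.** Fix $i$, and let $p_e$ be the probability that $s_{h+1}[i]=1$ in experiment $e$. For $\phi$ with window $\omega_i$, let $\phi_b=\mathbb P(\phi=1\mid s[i]=b)$, which is well defined by (1). Then

$$\mu_e(\phi)-\mu_{e'}(\phi)=(p_e-p_{e'})(\phi_1-\phi_0).$$

Choose $(\phi,e,e')$ to maximize the empirical difference, and let $G=\max_{e,e'}|p_e-p_{e'}|$.

If the factor is constant, the empirical maximum is at most $2\epsilon_0<\sigma\eta/8$. Otherwise Lemma 4 gives $G\ge\sigma\eta/2-\epsilon_1\ge\sigma\eta/4$, and the true decoder attains at least $G-2\epsilon_0>\sigma\eta/8$. We can therefore recognize constant factors and give them constant decoders.

For any other factor, the maximizer satisfies $G|\phi_1-\phi_0|\ge G-4\epsilon_0$. Thus $|\phi_1-\phi_0|\ge1-\varrho$, which proves IH.1 at step $h+1$.

**Estimating the Model.** Write $\hat\mu_e$ for the empirical mean of the selected decoder. If $K\supseteq pt(i)$, then $\hat\mu_{K,Z,a}$ is within $\epsilon_1/2+\varrho+\epsilon_0\le\epsilon_1$ of the true transition probability. Choose $I$ with $|I|\le\kappa$ to minimize

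$$\max_{(K,Z,a):\,K\supseteq I}\big|\hat\mu_{K,Z,a}-\hat\mu_{I,Z[I],a}\big|,$$

where the maximum is over kept experiments. The choice $I=pt(i)$ gives at most $2\epsilon_1$, so the minimizer does too. Taking $K=I\cup pt(i)$ shows that $\hat\mu_{I,s[I],a}$ is within $3\epsilon_1$ of $T_i(1\mid s[pt(i)],a)$ for every reachable $s$. Using these values as the model, with arbitrary values elsewhere, proves IH.2.

At step $H$, the same procedure estimates $R$ to within $3\epsilon_1$. The model then predicts the value of every latent policy to within $\epsilon/8$. Its optimal policy, run on decoded states, loses at most $\epsilon/4+dH\varrho\le\epsilon$. The total of $E\lceil8n/\eta\rceil$ episodes gives the stated bound. ∎

## E DETERMINISTIC TRANSITIONS

### E.1 PROOF OF THEOREM 3

An output that has probability at most $1/2$ fills a batch of size $n$ with probability at most $2^{-n}$. By a union bound over batches, steps, decoders and outputs, this never happens, except with probability $\sum_j\delta/(2j^2)\le\delta$. We condition on this event. No decoder can then separate two sequences under which its window has the same law.

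**Lemma 5.** *Throughout the run, the true model is admissible. Every admissible pattern at step $h$ agrees on $U$ with a function of at most $\rho$ factors of $s_h$.*

*Proof.* Suppose factor $i$ is nonconstant on $U$. Then $\omega_i$ is active, so it contains a minimal window $\omega$. By (1), decoders with window $\omega$ cannot separate sequences that agree on $s_h[i]$. A nonconstant stable pattern on $\omega$ is therefore $s_h[i]$ or its complement, and $g_{h,\omega}(v)=s_h(v)[i]\oplus s_h(v^{(1)})[i]$. This proves the first claim.

For the second, let $\omega$ be minimal. Let $J$ be the set of factors that are nonconstant on $U$ and whose blocks meet $\omega$. Their windows are active, so none lies strictly inside $\omega$. Hence $|J|\le\rho$. By (1), every stable pattern on $\omega$ is a function of $s_h[J]$. ∎

**Lemma 6** (Progress). *Suppose each sequence $v$ ever added to $U$ has fixed bit vectors $B_h(v)\in\{0,1\}^D$. Suppose that, throughout the run, every admissible pattern at step $h$ agrees on $U$ with a function of at most $\ell$ bits of $B_h$. Then $|U|\le H|\mathcal A|\binom{D}{\le\kappa\ell}$.*

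*Proof.* Define the nonzero real vector

$$\Gamma(v)=\Big(\mathbf 1\{v_h=a\}\prod_{k\in S}B_h(v)[k]\Big)_{h\in[H],\ a\in\mathcal A,\ |S|\le\kappa\ell}.$$

Any function of $v_h$ and at most $\kappa\ell$ bits of $B_h(v)$ is linear in $\Gamma(v)$. It suffices to show that each new sequence $u$ has $\Gamma(u)\notin\mathrm{span}\,\Gamma(U)$. Suppose otherwise. Then every linear function of $\Gamma$ that vanishes on $U$ also vanishes at $u$.

Let $\hat s$ be the model that selected $u$, with update rules $\hat T_{h,i}$ and parents $\widehat{pt}$. Let $F_{h,i}$ be a function of at most $\ell$ bits of $B_h$ that agrees with $\hat s_h[i]$ on $U$, chosen constant for $h=1$. The function

$$v\mapsto F_{h+1,i}(v)-\hat T_{h,i}\big((F_{h,j}(v))_{j\in\widehat{pt}(i)},v_h\big)$$

is linear in $\Gamma(v)$ and vanishes on $U$, hence also at $u$. Induction on $h$ gives $F_{h,i}(u)=\hat s_h(u)[i]$ for all $h$ and $i$.

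Now take $h$ and $I$ from line 2 of the algorithm. The function $v\mapsto\mathbf 1\{(F_{h,i}(v))_{i\in I}=\hat s_h(u)[I]\}$ is linear in $\Gamma(v)$, vanishes on $U$, and equals 1 at $u$. This is a contradiction. ∎

Apply Lemma 6 once with $B_h=s_h$ and $\ell=\rho$, and once with $B_h=(g_{h,\omega})_\omega$ and $\ell=1$. The latter bits never change once a batch has been collected. This gives $|U|\le N$, and hence the bound on episodes.

At termination the true model is admissible. Every reachable value of the reward's parents is therefore attained by a sequence in $U$, and the returned sequence is optimal. ∎

### E.2 PROOF OF THEOREM 4

In both families the reward is 1 exactly when the action sequence equals $z$, and the law of the observations does not depend on $z$. Lemma 8 then applies, with a reference environment that has the same observations and zero reward. Deterministic transitions give $\sigma=\eta=1$.

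**Part (a).** Split the actions into $\kappa r$ phases of $\log_2n$ steps, and split the phases into $\kappa$ groups of $r$. Write $z_j$ for the part of $z$ in phase $j$.

For each phase $j$ and string $w\in\{0,1\}^{\log_2n}$, a factor $(j,w)$ records whether the actions so far in phase $j$ agree with $w$. It emits its value as one atom. For each group, a *lock* factor equals the AND of the factors $(j,z_j)$ in that group. Every factor starts at 1 and can be updated from its own value and the action. The reward is the AND of the $\kappa$ locks.

For each group and each of the $n^r$ choices of strings $(w_j)$ for its phases, add a register encoding the AND of the factors $(j,w_j)$. If the strings agree with $z$, the lock owns this register. Otherwise the $r$ factors $(j,w_j)$ emit it by Lemma 2. In both cases, bundle the group elements into $r$ atoms according to their position modulo $r$, so that each atom has one owner. The encoded bits do not depend on $z$, and there are $n^{\kappa r}$ passwords.

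**Part (b).** Use $n$ memory bits $u$ that record the actions, each emitting one atom $\gamma^{u_i}$. A single lock records whether all actions so far agree with $z$, and its final value is the reward. Each factor has at most itself as a parent.

At each step, the value $F(z,u)$ of the lock has a circuit of depth $O(\log n)$. Lemma 7 and padding give

$$\gamma^{F(z,u)}=\prod_{t=1}^LM_t(z_{k(t)},u_{k(t)}),$$

where $L=\mathrm{poly}(n)$ and $k(t)$ cycles through $[n]$. Draw independent uniform masks $\xi_1,\dots,\xi_{L-1}$, with $\xi_0=\xi_L=1$. For every $t\in[L]$ and $b\in\{0,1\}$, emit an independent sharing, of length $2Ln$, of

$$Y_{t,b}=\xi_{t-1}^{-1}M_t(b,u_{k(t)})\,\xi_t.$$

This law does not depend on $z$. We show that it satisfies Definition 1 for every $z$.

Let $\Pi_t$ be the product of the first $t$ terms of the program at $(z,u)$, and put $\xi'_t=\Pi_t\xi_t$ for $0\le t<L$. For every $u$, the variables $\xi'_1,\dots,\xi'_{L-1}$ are independent and uniform, so we may use them as the shared noise. In these variables,

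$$Y_{t,b}=(\xi'_{t-1})^{-1}\Pi_{t-1}M_t(b,u_{k(t)})\Pi_t^{-1}\xi'_t\quad(t<L),$$

$$Y_{L,b}=(\xi'_{L-1})^{-1}\Pi_{L-1}M_L(b,u_{k(L)}).$$

When $b=z_{k(t)}$, these reduce to $(\xi'_{t-1})^{-1}\xi'_t$ and $(\xi'_{L-1})^{-1}\gamma^{F(z,u)}$. The lock can emit the corresponding sharings from its own value and the shared noise. They form its window, and their ordered product decodes it.

Every other $Y_{t,b}$ is a product of at most $2L$ terms, each determined by shared noise or by one memory bit. The memory factors emit its sharing by Lemma 2(i). There are $\mathrm{poly}(n)$ atoms and $2^n+n$ candidate windows. ∎

## F SUPPORTING RESULTS

**Lemma 7** (Barrington, 1989). *Let $F$ be computed by a depth-$D$ circuit of NOT gates and of AND and OR gates with fan-in two. There are $L\le4^D$, input indices $k(t)$ and maps $M_t:\{0,1\}\to S_5$ such that $\prod_{t=1}^LM_t(y_{k(t)})=\gamma^{F(y)}$ for every input $y$.*

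**Lemma 8** (Password Search). *Let $\{M_z\}_{z\in\{0,1\}^n}$ have two actions, and let $u$ denote the first $n$ actions of an episode. Suppose that:*

*(i) there is an environment $M_\emptyset$ in which, for every $z$, each action sequence with $u\ne z$ produces the same joint law of observations and reward as in $M_z$;*

*(ii) every $1/8$-optimal policy for $M_z$ plays $u=z$ with probability at least $1/2$.*

*Then the family requires $2^{n-1}-2$ episodes.*

*Proof.* By (i), an algorithm's runs in $M_z$ and $M_\emptyset$ can be coupled until it first plays $z$. Also, every policy plays $z$ with the same probability in both environments.

The probability of success in $M_z$ is therefore at most the probability, in $M_\emptyset$, that the algorithm either tries $z$ or returns a policy that plays $z$ with probability at least $1/2$. In a run of $N$ episodes, at most $N+2$ passwords meet this condition. Summing over $z$ gives $2^{n-1}\le N+2$. ∎
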